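# Quantum Robust Training without Stability Assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial training alternates a projected-gradient attack with a parameter update. Wang et al. recently gave a quantum algorithm for this loop whose cost is polylogarithmic in the model size, provided that a Carleman lift of the dynamics is contractive and the attack gradients stay away from zero. Here we remove both conditions. For smooth losses with sparse gradient dependence, our algorithm produces a training run, with the true sign and clipping maps, in which each step has error at most $\varepsilon$. The cost is polynomial in the number of steps, the radius of the run and $1/\varepsilon$, and polylogarithmic in the dimension. It involves no condition number or sensitivity bound, so the dynamics may be chaotic. In the contractive regime we recover the earlier final-state guarantee. Outside it, we prove that following the error-free run can require a number of queries linear in the dimension.

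## Introduction

Small, deliberately chosen input perturbations can change the predictions of a trained model [1]. Projected-gradient robust training defends against them by attacking the current model before each update [2]. The repeated attacks make training expensive, particularly for large models.

Wang, He, Zhang, Gonon and Zhao [3] gave a quantum algorithm for this computation, building on Carleman methods for dissipative equations and gradient descent [4, 5]. They approximate each step by a polynomial map, lift it to tensor order $N$, and solve a linear system $M$ for the whole training window. Their solver uses $\widetilde O(s_M\kappa_2(M))$ queries, where $s_M$ is the sparsity and $\kappa_2(M)$ the condition number. The theorem assumes a contractive lifted step, a trajectory inside the unit ball, and sufficient weight on the terminal block. Its transfer to the true dynamics also requires a dead zone, meaning that no attack-gradient coordinate comes near zero, and a similar gap around the clipping thresholds.

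Related algorithms retain conditions of this kind. Wu and Li [6] remove the exponential growth of the lifted sparsity with $N$, for stable, weakly nonlinear maps. For differential equations there are algorithms under dissipation [7], under stability, conservation or nonresonance with weak nonlinearity [8], and under stability after a fixed shift [9]. Others treat perturbations of tractable flows [10] or equations driven by noise [11]. There is a known obstruction to going further: approximating the exact solution of an unstable system can take exponential time [4, 12].

Here we show that this obstruction disappears when error is measured step by step, as is customary in the numerical analysis of chaotic systems [13]. We construct a trajectory that satisfies every training update to a prescribed tolerance, with no assumption on how errors propagate. To our knowledge, no earlier quantum algorithm gives such a guarantee for nonlinear dynamics at a cost polynomial in time and polylogarithmic in dimension.

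Several ingredients have precedents. Endo and Takahashi [14] proposed linearizing about a repeatedly measured point, called a pivot; the efficient implementation of their proposal is described as open in [9]. Xue, Wu and Guo [15] used $\ell_\infty$ tomography inside a quantum Newton method. We use Tikhonov regularization, and least-squares problems over whole chaotic trajectories appear in [16]. Our termination argument resembles cutting-plane analyses such as [17]. The new step is to keep a regularized trajectory consistent with all earlier pivots using only polynomially many classical constraints.

Results explains the guarantee and the algorithm. Methods gives the formal procedure and theorem, and the Appendix contains the proofs.

## Results

**Theorem (Informal).** *Consider $T$ steps of projected-gradient robust training in dimension $d$. Suppose that each gradient coordinate depends on at most $s$ variables, and that second and third derivatives of the loss are bounded by $L$. A quantum algorithm of cost*
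$$\mathrm{poly}(s,L,T,R,1/\varepsilon)\,\mathrm{polylog}\,d$$
*constructs a training run with error at most $\varepsilon$ per step. The run continues to time $T$ unless its parameters leave the Euclidean ball of radius $R$. Its final parameters can be prepared as a quantum state, and read out classically if they are approximately sparse.*

No condition number appears. The theorem needs no contraction, weak nonlinearity, dead zone or clipping gap.

> **Algorithmic summary**
>
> **1. Regularize.** Represent the trajectory so far as the minimizer of its squared norm plus penalties for violating linearized updates.
>
> **2. Measure.** Estimate its large coordinates. The estimate of the last block is the next pivot.
>
> **3. Extend.** Take the attack signs at the pivot, linearize the learner there, and add this update to the objective.
>
> **4. Pin.** If the new minimizer has noticeably moved an earlier coordinate, penalize its distance from the measured value. Repeat until none has moved, then return to step 2.
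>
> **5. Read out.** Use the stored pivots and pins to prepare the final trajectory as often as needed.

### Robust training with bounded step errors

Let $\delta\in[-a,a]^m$ be the perturbation, $u\in\mathbb R^n$ the parameters, and $\mathcal L_t(\delta,u)$ the loss on the data used at step $t$. An **$\varepsilon$-run** from $u_{\rm in}$ is a sequence with $\delta_0=0$, $\|u_0-u_{\rm in}\|_2\le\varepsilon$, and
$$
\begin{aligned}
\delta_{t+1}&=\operatorname{clip}_a\!\big(\delta_t+\eta_{\delta,t}\operatorname{sign}(\nabla_\delta\mathcal L_t(\delta_t,u_t)+e_t)\big),&\|e_t\|_\infty&\le\varepsilon,\\
u_{t+1}&=u_t-\eta_{u,t}\nabla_u\mathcal L_t(\delta_{t+1},u_t)+r_t,&\|r_t\|_2&\le\varepsilon .
\end{aligned}\tag{1}
$$
Here $\operatorname{clip}_a$ clips each coordinate to $[-a,a]$, and $\operatorname{sign}(0)=0$. The two norms are those used for the gradient-approximation errors in [3]. We call the $0$-run the **exact run**.

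### Pinning a regularized trajectory

A vector of bounded Euclidean norm has few large coordinates, so tomography finds a sparse approximation to it in $\ell_\infty$ norm. For a sparse gradient, linearizing about this approximation already gives a small Euclidean error.

The linearized dynamics may still be exponentially ill-conditioned. Regularization avoids that cost, but it lets the future alter the past. Adding one step can change every earlier block of the minimizer and invalidate the earlier linearizations. Recomputing them would change the later steps again.

Pins resolve this difficulty. The previous trajectory, extended by one linearized step, shows that the optimal value need increase only by a bounded amount. Each pin raises the optimal value by at least twice what it costs that trajectory. Hence few pins are added, and the optimal value grows only linearly with time.

### Consequences and limits

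**The contractive regime.** Suppose that the hypotheses of [3] also hold on a neighbourhood of the exact run. Then every $\varepsilon$-run with small $\varepsilon$ stays close to it. We recover the final-state guarantee of [3] at a cost independent of $N$ and $s_M$ (Corollary A.5).

**Nonconvex robust optimization.** For a loss affine in the perturbation, the algorithm finds a nearly stationary point of $\max_\delta\mathcal L(\delta,u)$. The cost is polynomial in the input dimension and polylogarithmic in the number of parameters. This requires no hypothesis on the trajectory, not even a radius bound (Corollary C.1).

**Lower bounds.** Preparing the final state of an $\varepsilon$-run can require $\Omega(TR^2/\varepsilon^2)$ queries. For the exact run it can require $\Omega(d)$ queries, even with $T=O(\log d)$ and constant $s,L,R$ (Theorem B.1). No classical algorithm gives our guarantee at polynomial cost unless $\mathsf{BPP}=\mathsf{BQP}$ (Proposition B.2).

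## Discussion

Stability controls the distance between an approximate run and the exact one. Our theorem shows that it is not needed to compute an approximate run on a quantum computer.

Three limitations remain. First, our exponents are large. Where [3, 6] apply, their state-preparation bounds can be much better in $T$ and in the precision. Second, the errors in (1) are bounded but need not be random. They can suppress a very small unstable component, or change the attack sign on a gradient coordinate smaller than $\varepsilon$. Third, [3] formally allows polynomial maps that are not gradient steps and in which one variable affects arbitrarily many outputs. We do not treat such maps in general. For gradients, sparse dependence automatically limits the number of affected outputs.

## Methods

### Loss and input model

Fix $T\ge1$, $R,L\ge1$, $0<\varepsilon\le1$, and step sizes $\eta_{\delta,t}\ge0$ and $0\le\eta_{u,t}\le1$. We allow losses of the form
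$$\mathcal L_t(\delta,u)=\ell_t(\delta,W_tu),\qquad W_t\in\mathbb R^{n'\times n}.$$
The sparse setting is $W_t=I$, but $W_t$ may be dense. Write $w$ for the second argument of $\ell_t$, and put $d=m+n+n'$ and $A=sL$.

An **$\alpha$-encoding** of a matrix $X$ is a unitary with $X/\alpha$ as a specified block. Vectors are one-column matrices. We assume the following.

**(A1) Sparse dependence.** Each partial derivative $\partial_i\ell_t$ depends only on the variables in a list $S_{t,i}$ of size at most $s$, where $s\ge1$. The lists are symmetric: $i'\in S_{t,i}$ if and only if $i\in S_{t,i'}$.

**(A2) Smoothness.** On the box $\|\delta\|_\infty\le a$, $\|w\|_\infty\le2R$, the function $\ell_t$ is $C^3$. Its second and third partial derivatives have absolute value at most $L$.

**(A3) Input size.** We have $a\sqrt m\le R$. We are given an $R$-encoding of $u_{\rm in}$ and, controlled on $t$, a $1$-encoding of $W_t$ and an $AR$-encoding of $\nabla_w\ell_t(0)$.

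Symmetry in (A1) does not restrict the loss. If $i'\notin S_{t,i}$, then $\partial_i\partial_{i'}\ell_t=0$, so $i$ can be deleted from $S_{t,i'}$. This pruning costs $O(s^2)$ queries per list. A degree-$q$ polynomial gradient whose coefficient tensors have row sparsity $s_*$ therefore satisfies (A1) with $s\le s_*q^2$.

The algorithm uses the parameters
$$
\Gamma=8AR,\quad E=\sqrt{3T}\,\Gamma,\quad \mu=\frac{\varepsilon}{2E},\quad \tau=\frac{\varepsilon}{4sAR},\quad \zeta=\frac{\tau}{6T},\quad Z=\frac E\zeta .\tag{2}
$$

### Affine model at a pivot

A **$\zeta$-snapshot** of a real vector $y$ is a vector $p$ with $\|p-y\|_\infty\le\zeta$, each of whose entries $p_i$ is a multiple of $\zeta/8$ lying between $0$ and $y_i$. It has at most $64\|y\|_2^2/\zeta^2$ nonzero entries. The pivot $h_t$ will be a snapshot of the current value of $W_tu_t$.

Set $\bar\delta_t=0$ if $a\le\tau$, and $\bar\delta_t=\delta_t$ otherwise. Let $g_t$ be $\nabla_\delta\ell_t(\bar\delta_t,h_t)$, evaluated deterministically to entrywise accuracy $\varepsilon/2$. Starting from $\delta_0=0$, define
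$$\delta_{t+1}=\operatorname{clip}_a(\delta_t+\eta_{\delta,t}\operatorname{sign}g_t).\tag{3}$$
With $H_t=\nabla_w^2\ell_t(\delta_{t+1},h_t)$, the linearized learner is $u\mapsto J_tu+b_t$, where
$$
J_t=I-\eta_{u,t}W_t^{\top}H_tW_t,\qquad
b_t=-\eta_{u,t}W_t^{\top}\big(\nabla_w\ell_t(\delta_{t+1},h_t)-H_th_t\big).\tag{4}
$$

### Regularized horizon system

At the start of stage $t$, the algorithm holds a classical description of an objective in $Y=(u_0,\dots,u_t)$:
$$
V(Y)=\|Y\|_2^2+\frac1{\mu^2}\Big(\|u_0-u_{\rm in}\|_2^2+\sum_{j<t}\|u_{j+1}-J_ju_j-b_j\|_2^2\Big)+\sum_{(j,i,c)\in\mathcal P}\big((W_ju_j)_i-c\big)^2.\tag{5}
$$
The multiset $\mathcal P$ of **pins** is initially empty. Let $Y^{(t)}=(u_0^{(t)},\dots,u_t^{(t)})$ be the unique minimizer and $V_t^*$ the minimum. Stage $t$, for $t=0,1,\dots,T$, proceeds as follows.

- **(S1)** Estimate each $\|u_j^{(t)}\|_2$ to within $R/2$. If some estimate exceeds $3R/2$, stop and let $t_*$ be the first such $j$. Otherwise, if $t=T$, stop with $t_*=T$.
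- **(S2)** Take a $\zeta$-snapshot $p$ of $(W_ju_j^{(t)})_{j\le t}$. Let $h_t$ be its last block.
- **(S3)** Define $\delta_{t+1},J_t,b_t$ by (3) and (4). Add $\|u_{t+1}\|_2^2+\mu^{-2}\|u_{t+1}-J_tu_t-b_t\|_2^2$ to $V$.
- **(S4)** Take a $\zeta$-snapshot $p'$ of $(W_ju_j)_{j\le t}$ at the current minimizer. For every $(j,i)$ with $|p'_{j,i}-p_{j,i}|>3\zeta$, add the pin $(j,i,p_{j,i})$. Repeat (S4), keeping $p$ fixed, until no pin is added.

On stopping, the output run consists of blocks $0,\dots,t_*$ of the current minimizer and the perturbations (3).

### Formal theorem statement

**Theorem 1 (Quantum robust training without stability).** *Assume (A1)–(A3), and let*
$$Z=\Theta\big(s^3L^2R^2T^{3/2}/\varepsilon\big),\qquad E=\Theta\big(sLR\sqrt T\big)$$
*be as in (2). Put $Q=s^2TZ^2$. A quantum algorithm making $\widetilde O(QZ^4)$ queries outputs a time $t_*\le T$ and a classical record of $\widetilde O(Z^2)$ bits. With probability at least $9/10$, the record determines a single $\varepsilon$-run $(\delta_t,u_t)_{t\le t_*}$ with the following properties.*

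1. *Either $t_*=T$ or $\|u_{t_*}\|_2>R$. For all $t<t_*$, we have $\|u_t\|_2\le2R$.*
2. *Given $t\le t_*$, $0<\xi\le1$ and $0<\beta\le\|u_t\|_2$, the state $u_t/\|u_t\|_2$ can be prepared to error $\xi$ with $\widetilde O(QE/\beta)$ queries.*
3. *Given $t\le t_*$, $k\ge1$ and $0<\xi\le1$, a further $\widetilde O(QkE^2/\xi^2)$ queries produce, with probability at least $9/10$, a sparse classical vector $\tilde u$ satisfying*
$$\|\tilde u-u_t\|_2\le\xi+\min_{z\ k\text{-sparse}}\|z-u_t\|_2 .$$

*The number of other gates exceeds each query bound by a factor of at most $\widetilde O(Z^2)$. No quantum random-access memory is needed for the record.*

### Approximation layers and oracle model

A query is either a use of an encoding in (A3), or a coherent request for a list entry or a first or second partial derivative of $\ell_t$. A derivative request specifies the values of the at most $s$ relevant variables. Controlled and inverse queries are allowed.

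Numbers are supplied to logarithmically many bits, and $a$ and the step sizes are binary fractions of that length. The notation $\widetilde O$ hides powers of $\log(dZk/(\beta\xi))$, omitting parameters that do not occur.

Linearization and regularization each contribute at most $\varepsilon/2$ to $r_t$. Errors in the quantum circuits do not accumulate across stages, because each encoding is rebuilt from the classical record.

---

# Appendix

## A. Problem setup and proofs

Unmarked norms are Euclidean norms or the corresponding operator norms. Absolute values and inequalities between vectors are entrywise. Let $P_t$ be the zero–one matrix with $(P_t)_{ii'}=1$ exactly when $i'\in S_{t,i}$. Its row and column sums are at most $s$, so its operator norms on $\ell_2$ and $\ell_\infty$ are at most $s$.

### A.1 Affine model of one robust-training step

**Proposition A.1 (One-step errors).** *Suppose that $\|u\|\le2R$, $\|h_t\|\le2R$ and $\|W_tu-h_t\|_\infty\le\tau$. Then*

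1. $\|g_t-\nabla_\delta\mathcal L_t(\delta_t,u)\|_\infty\le\varepsilon$;
2. $\|J_tu+b_t-u+\eta_{u,t}\nabla_u\mathcal L_t(\delta_{t+1},u)\|\le\varepsilon/2$;
3. $\|J_tu+b_t\|\le\Gamma$.

*Proof.* All points used below lie in the convex box of (A2). For $v,v'$ in that box, the mean value theorem gives
$$|\nabla\ell_t(v)-\nabla\ell_t(v')|\le LP_t|v-v'|.\tag{6}$$

**Item 1.** We have $\|\delta_t-\bar\delta_t\|_\infty\le\tau$. By (6), the error is at most $A\tau+\varepsilon/2\le\varepsilon$.

**Item 2.** Put $x=(0,W_tu-h_t)$, so that $\|x\|_\infty\le\tau$ and $\|x\|\le4R$. Expand $\nabla_w\ell_t$ to first order at $(\delta_{t+1},h_t)$. Entry $i$ of the remainder has absolute value at most $\frac L2(P_t|x|)_i^2$. The remainder therefore has norm at most
$$\tfrac L2\,\big\|P_t|x|\big\|_\infty\,\big\|P_t|x|\big\|\le2s^2LR\tau=\varepsilon/2 .$$
Multiplication by $\eta_{u,t}W_t^\top$ does not increase this norm.

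**Item 3.** By (6) and (A3), for every $\delta\in[-a,a]^m$ and $\|u\|\le2R$,
$$\|\nabla_u\mathcal L_t(\delta,u)\|\le AR+A\|(\delta,W_tu)\|\le4AR.\tag{7}$$
Item 2 now gives $\|J_tu+b_t\|\le2R+4AR+\frac12\le\Gamma$. ∎

### A.2 Main finite-step estimate

**Proposition A.2 (Termination and accuracy).** *As long as the norm estimates and snapshots are correct, the following hold.*

1. *Each stage adds at most $\Gamma^2/\zeta^2$ pins, so there are at most $Z^2$ pins in total.*
2. *Every objective formed by the algorithm has minimum at most $E^2$. In particular, its minimizer has norm at most $E$.*
3. *For $j<t$, we have $\|W_ju_j^{(t)}-h_j\|_\infty\le\tau$.*
4. *The output is an $\varepsilon$-run satisfying item 1 of Theorem 1.*

*Proof.* **Step 1. Each pin raises the minimum.** Any objective in the algorithm has the form $V(Y)=\|Y\|^2+\|CY-c\|^2$. If its minimizer is $Y^*$, then
$$V(Y^*+X)\ge V(Y^*)+\|X\|^2 .$$
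One round of (S4) adds a term $\|C'Y-c'\|^2$. The matrix $C'$ consists of distinct rows of a block-diagonal matrix with blocks $W_j$, padded with zero columns, so $\|C'\|\le1$. Put $z=C'Y^*-c'$. Since $\|z\|\le\|X\|+\|z+C'X\|$,
$$\|X\|^2+\|z+C'X\|^2\ge\tfrac12\|z\|^2 .$$
The threshold in (S4) is $3\zeta$ and the snapshot $p'$ has error at most $\zeta$. Hence every entry of $z$ exceeds $2\zeta$ in absolute value, and the minimum rises by at least $2\zeta^2$ per pin.

**Step 2. The extended trajectory bounds the rise.** Suppose that stage $t$ passes (S1). Then $\|u_j^{(t)}\|\le2R$ for all $j\le t$, and so $\|h_t\|\le2R$. Define
$$\widetilde Y=\big(Y^{(t)},\,J_tu_t^{(t)}+b_t\big).$$
After (S3), the minimum is at least $V_t^*$, because the added terms are nonnegative. The vector $\widetilde Y$ satisfies the new update exactly, so Proposition A.1(3) gives $V(\widetilde Y)\le V_t^*+\Gamma^2$.

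All pin values in this stage come from the snapshot $p$. Each pin therefore raises $V(\widetilde Y)$ by at most $\zeta^2$. After any number of rounds, with $K$ pins added in this stage,
$$V_t^*+2K\zeta^2\le\min V\le V_t^*+\Gamma^2+K\zeta^2 .\tag{8}$$
Thus $K\le\Gamma^2/\zeta^2$ and $\min V\le V_t^*+2\Gamma^2$.

Taking $u_0=u_{\rm in}$ shows that $V_0^*\le R^2$. Every minimum is consequently at most $R^2+2T\Gamma^2\le E^2$. This proves items 1 and 2.

**Step 3. Earlier pivots remain valid.** When (S4) ends, $\|p'-p\|_\infty\le3\zeta$. Hence
$$\|W_ju_j^{(t+1)}-W_ju_j^{(t)}\|_\infty\le5\zeta\qquad(j\le t).$$
Also $\|W_ju_j^{(j)}-h_j\|_\infty\le\zeta$. Summing over stages gives the bound $(1+5T)\zeta\le\tau$, which proves item 3.

**Step 4. The output is a run.** The estimates in (S1) give item 1 of Theorem 1. By item 2 and (5), the initial residual $\|u_0-u_{\rm in}\|$ and every residual $\|u_{j+1}-J_ju_j-b_j\|$ are at most $\mu E=\varepsilon/2$.

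For $j<t_*$, item 3 allows us to apply Proposition A.1 to $u_j$. Its first item shows that (3) is an attack step of (1). Its second item, together with the residual bound, gives $\|r_j\|\le\varepsilon$. ∎

### A.3 Quantum preparation of the trajectory and readout

We use the following results of Gilyén, Su, Low and Wiebe [18], numbered as in their arXiv version.

- **(E1)** Products and sums can be encoded with one use of each constituent. Normalizations multiply and add, respectively (Lemmas 52 and 53).
- **(E2)** A matrix with at most $s$ nonzero entries per row and column, each bounded by $L$, has an $sL$-encoding using $O(1)$ calls to its location and entry oracles (Lemma 48).
- **(E3)** If $X$ has full column rank and singular values at least $1/2$, then $\widetilde O(\alpha)$ uses of an $\alpha$-encoding give a $4$-encoding of the pseudoinverse $X^+$ (Theorem 41).
- **(E4)** If $\|X\|\le3\beta/2$, then $\widetilde O(1+\alpha/\beta)$ uses of an $\alpha$-encoding give a $2\beta$-encoding (Theorem 30).
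- **(E5)** If $\|y\|\ge\beta$, then $\widetilde O(\alpha/\beta)$ uses of an $\alpha$-encoding prepare $y/\|y\|$ (Theorem 27).

Each construction has polylogarithmic cost in its inverse error. We nest them only to constant depth, and each magnifies input errors by at most a polynomial factor. The slack in (E3) and (E4) lets us apply them to slightly perturbed inputs. We may therefore make every encoding accurate to any inverse polynomial, and we analyze them as exact until the proof of Theorem 1.

**Proposition A.3 (Encoding the minimizer).** *Under the conclusions of Proposition A.2, the minimizer of any objective formed by the algorithm has a $2E$-encoding using $\widetilde O(Q)$ queries.*

*Proof.* **Step 1. Perturbation coordinates.** If $a>\tau$, then $m<R^2/\tau^2$. We compute and store every $\delta_t$ classically, using $Tm\le Z^2$ entries and $O(sZ^2)$ queries in total.

If $a\le\tau$, then each entry of $g_j$ is computed from the stored pivot $h_j$ with $O(s)$ queries. Running the scalar recursion (3) gives any coordinate of $\delta_{t+1}$ with $O(sT)$ queries.

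In either case, a first or second derivative at $(\delta_{t+1},h_t)$ can be evaluated reversibly with $O(s^2T)$ queries, in superposition over $t$ and the coordinates. Call this a *local evaluation*.

**Step 2. The affine maps.** By (E1) and (E2), $O(1)$ local evaluations give a $(1+A)$-encoding of $J_t$. To encode $b_t$, put
$$q_t=\nabla_w\ell_t(\delta_{t+1},h_t)-\nabla_w\ell_t(0)-H_th_t,\qquad \omega_t=\big(Rm^{-1/2}\mathbf 1_m,\ |h_t|\big),$$
omitting the first block of $\omega_t$ if $m=0$. The vector $\omega_t$ has a uniform part and a stored sparse part, so it has a $3R$-encoding that uses no queries.

By (6) and (A2), $|(q_t)_i|\le2L(P_t\omega_t)_i$. Thus $q_t$ is obtained from the $w$-block of $2LP_t\omega_t$ by a diagonal matrix with entries in $[-1,1]$. These entries are ratios computable with $O(1)$ local evaluations. We set $0/0=0$. Every nonzero denominator is at least $\min(Rm^{-1/2},\zeta/8)$, so logarithmic precision suffices.

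This gives a $6AR$-encoding of $q_t$, and hence a $7AR$-encoding of $b_t$.

**Step 3. The least-squares problem.** Write the middle term of (5) as $\mu^{-2}\|MY-b\|^2$, where $M$ is block bidiagonal and $b=(u_{\rm in},b_0,b_1,\dots)$. The matrix $M$ has a $3A$-encoding. A uniform superposition over time gives an encoding of $b$ with normalization at most $7AR\sqrt{T+1}\le E$.

Merge repeated pins on each coordinate. Let $D$ be diagonal with the square roots of their multiplicities, and let $\bar c$ list their mean values, with zero at unpinned coordinates. Let $\mathsf W$ be block diagonal with blocks $W_j$, taking $W_T=0$. Up to an additive constant, the pin term is $\|D\mathsf WY-D\bar c\|^2$. There are at most $Z^2$ pins, each with value at most $2R$ in modulus. Hence $\|D\|\le Z$ and $\|D\bar c\|\le2RZ$.

The minimizer is $X^+y$, where
$$X=\begin{pmatrix}I\\ M/\mu\\ D\mathsf W\end{pmatrix},\qquad y=\begin{pmatrix}0\\ b/\mu\\ D\bar c\end{pmatrix}.$$
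By (2), $3A/\mu\le Z$. So $X$ has a $3Z$-encoding and $y$ has a $2EZ$-encoding. The identity block makes every singular value of $X$ at least $1$, whatever the condition number of $M$.

By (E3), $\widetilde O(Z)$ local evaluations give an $8EZ$-encoding of $X^+y$. Since $\|X^+y\|\le E$, (E4) reduces the normalization to $2E$ at a further factor $\widetilde O(Z)$. The total is $\widetilde O(s^2TZ^2)$ queries. ∎

The next proposition is a form of standard $\ell_\infty$ tomography [19]. It uses the following sampling bound [20, Corollary 3.1]. For a distribution $\pi$ on $N'$ outcomes, $O(\theta^{-2}\log(N'/f))$ samples give empirical frequencies satisfying
$$\max_i\big|\sqrt{\hat\pi_i}-\sqrt{\pi_i}\big|\le\theta\tag{9}$$
with probability at least $1-f$.

**Proposition A.4 (Snapshots).** *Given an $\alpha$-encoding of a real vector $y$ and $0<\theta\le\alpha$, a $\theta$-snapshot can be found with $\widetilde O(\alpha^2/\theta^2)$ uses. The dependence on the inverse failure probability is logarithmic.*

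*Proof.* Measure the encoding. By (9), this gives a sparse vector $x\ge0$ with $\|x\|\le\alpha$ and $\|x-|y|\|_\infty\le\theta/8$. Next measure a $2\alpha$-encoding of $y+x$, obtaining $x'$ with $\|x'-|y+x|\|_\infty\le\theta/8$.

Every entry of $y+x$ is at least $-\theta/8$, so $\|x'-x-y\|_\infty\le3\theta/8$. Move each entry of $x'-x$ towards zero by $3\theta/8$, stopping at zero. Then round towards zero to a multiple of $\theta/8$. The resulting entry lies between $0$ and $y_i$, and its error is at most $7\theta/8$. ∎

**Proof of Theorem 1.** By Proposition A.2, the algorithm takes at most $Z^2+2T=O(Z^2)$ snapshots. We abort if this number, or the bound on the pins, is exceeded. By Propositions A.3 and A.4, each snapshot costs $\widetilde O(QZ^2)$ queries.

For (S1), measure only the success flag and the time register of the encoding. Outcome $j$ has probability $\|u_j\|^2/(4E^2)$, so (9) gives the required estimates within the same cost. The total is $\widetilde O(QZ^4)$.

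Give each measurement routine failure probability $c/Z^2$, for a sufficiently small constant $c$. Choose the encoding errors so that they change the joint distribution of all samples by at most $1/100$ in total variation. As long as the earlier routines have succeeded, Proposition A.2 supplies the bounds needed for the next one. A union bound gives overall success probability at least $9/10$, and Proposition A.2(4) gives item 1.

The pivots have $O(TR^2/\zeta^2)=O(Z^2)$ nonzero entries in total. The pins and any stored perturbations also take $O(Z^2)$ entries. A coherent lookup in this record, or the preparation of a stored sparse vector, costs $\widetilde O(Z^2)$ ordinary gates. This proves the size and gate bounds.

Selecting time $t$ gives a $2E$-encoding of $u_t$, so item 2 follows from (E5). For item 3, let $\tilde u$ be a $(\xi/\sqrt k)$-snapshot of $u_t$. Its error in coordinate $i$ is at most $\min(\xi/\sqrt k,|u_{t,i}|)$. Use the first bound on the $k$ largest coordinates and the second on the rest. ∎

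### A.4 From the main theorem to the exact dynamics

Let $\Psi_t$ be the error-free step on $v=(\delta,u)$, and let $v_t^{\rm ex}$ be the exact run. Write $\mathsf Y(v)=(v,v^{\otimes2},\dots,v^{\otimes N})$ for the Carleman lift. For $\bar v<1$, the lift is Lipschitz on the ball of radius $(1+\bar v)/2$ with constant
$$\Lambda=\Big(\sum_{j\ge1}j^2\big(\tfrac{1+\bar v}2\big)^{2j-2}\Big)^{1/2},$$
as follows by telescoping each tensor power.

**Corollary A.5 (The contractive regime).** *Let $\mathcal V\subseteq\{\|v\|\le\bar v\}$ be invariant under every $\Psi_t$. Suppose that it contains all states in $[-a,a]^m\times\mathbb R^n$ within distance $\varrho$ of the exact run. Assume that on $\mathcal V$ every coordinate of $\nabla_\delta\mathcal L_t$ has modulus greater than $\gamma$, and that*
$$\|\mathsf Y(\Psi_t(v))-B(t)\mathsf Y(v)-c(t)\|\le e_{\rm lift},\qquad\|B(t)\|\le\rho<1 .$$
*If $\varepsilon\le\min(\gamma,(1-\bar v)/2)$ and $\sigma:=(2e_{\rm lift}+\Lambda\varepsilon)/(1-\rho)\le\varrho$, then every $\varepsilon$-run satisfies $\|v_t-v_t^{\rm ex}\|\le\sigma$. In particular, the run in Theorem 1 reaches time $T$.*

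*Proof.* Put $D_t=\|\mathsf Y(v_t)-\mathsf Y(v_t^{\rm ex})\|$, which is at least $\|v_t-v_t^{\rm ex}\|$. Initially $D_0\le\Lambda\varepsilon\le\sigma$.

If $D_t\le\sigma$, then $v_t\in\mathcal V$, so $e_t$ changes no sign. Thus $v_{t+1}=\Psi_t(v_t)+(0,r_t)$, and
$$D_{t+1}\le\rho D_t+2e_{\rm lift}+\Lambda\varepsilon\le\sigma .$$
All states lie in $\mathcal V$, so their norms are below $1\le R$. ∎

In the notation of [3], $e_{\rm lift}=\Gamma_N+L^{\rm lift}_{N,\bar v}\varepsilon_{\rm base,step}$, and any $\gamma<\min_t\alpha_t\tau_s/2$ is admissible. Their initialization and terminal-weight hypotheses give $\|u_T^{\rm ex}\|\ge\beta:=\beta_0\sqrt{p_*}$. Their error budget gives $e_{\rm lift}/(1-\rho)\le\beta\varepsilon_{\rm out}/8$.

If also $\Lambda\varepsilon\le(1-\rho)\beta\varepsilon_{\rm out}/8$, the normalized final states differ by at most $2\sigma/\beta\le3\varepsilon_{\rm out}/4$. The lift enters only this error estimate and is never constructed.

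## B. Lower bounds

**Theorem B.1 (Query lower bound).** *There is an absolute constant $C$ with the following property. Let $0<\varepsilon\le1\le R$, $R/\varepsilon\ge C$ and $T\ge C\log(R/\varepsilon)$. There is a family of quadratic losses satisfying (A1)–(A3), with $W_t=I$, $s=L=2$ and $d=\Theta(R^2/\varepsilon^2)$, for which every $\varepsilon$-run has $\|u_t\|\le R$ and $\|u_T\|\ge R/3$. Preparing the normalized final parameters of some $\varepsilon$-run, to error $1/10$ with probability $2/3$, requires $\Omega(TR^2/\varepsilon^2)$ queries.*

*Proof.* Set $a=4\varepsilon$, $\eta_{\delta,t}=2a$, $\eta_{u,t}=1$ and $u_{\rm in}=0$. Let $p$ be the largest power of two with $5pa^2\le R^2$, and take $m=5p$ and $n=p+1$.

Before the last step, use losses $\frac12\|u\|^2+\phi_t(\delta)$. Then $\|u_t\|\le\varepsilon$ for $t<T$. Every attack-gradient coordinate below has modulus at least $a$. Thus $e_t$ changes no sign, and each new perturbation coordinate equals $a$ times the sign of its gradient. We regard these coordinates as Boolean wires.

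**Loading the input.** First use $\phi_0=a\sum_i\delta_i$, which sets all wires to $a$. Then, for $T'=T-4\log_2p-2$ steps, use
$$\phi_t=\tfrac12\sum_{i\le p}x_{t,i}\delta_i^2+\sum_{i>p}\delta_i^2,$$
with unknown signs $x_{t,i}\in\{\pm1\}$. Wire $i\le p$ now holds $a\prod_tx_{t,i}$.

**Computing the parity.** The term
$$\delta_i(\pm\delta_j\pm\delta_k\pm a)+\delta_j^2+\delta_k^2$$
writes an AND or OR of two possibly negated wires into wire $i$, and preserves wires $j$ and $k$. The term $\delta_i\delta_j+\delta_j^2$ copies wire $j$ to wire $i$. The term $\delta_i^2$ preserves an idle wire. Gates on disjoint wires can act in the same step.

An XOR takes three gates. A binary tree therefore computes $\chi=\prod_{t,i}x_{t,i}$ in $3\log_2p$ steps. A further $\log_2p$ steps copy it to wires $o(1),\dots,o(p)$. Fewer than $5p$ wires are used.

**Writing the output.** Denote the extra parameter coordinate by $u_*$. The last loss is
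$$\tfrac12\|u\|^2+\|\delta\|^2-a\sqrt p\,u_*-\sum_{i\le p}u_i\delta_{o(i)} .$$
It places $u_T$ within $\varepsilon$ of $(a\sqrt p,\ \chi a\mathbf 1_p)$. This vector has norm between $R/\sqrt5$ and $R\sqrt{2/5}$, which gives the stated norm bounds for large $C$.

The vectors for $\chi=\pm1$ are orthogonal. Measuring the prepared state therefore determines $\chi$ with probability bounded above $1/2$. Each oracle answer depends on at most one unknown sign, so it can be simulated with $O(1)$ queries to the signs. Computing the parity of $pT'$ bits requires at least $pT'/2$ quantum queries [21]. This gives $\Omega(pT)$. ∎

The exact run is itself an $\varepsilon$-run. Taking $R=1$ and $T=\Theta(\log d)$ shows that preparing its final state can require $\Omega(d)$ queries. Theorem 1 would therefore be false with the exact run in place of an $\varepsilon$-run.

The next statement adapts the usual encoding of circuits into linear algebra [22].

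**Proposition B.2 (Classical hardness).** *Suppose that the oracles are given by explicit circuits. If a randomized classical algorithm achieves item 3 of Theorem 1 for some $\varepsilon$-run, in time polynomial in the input length and in $s,L,T,R,k,1/\varepsilon,1/\xi,\log d$, then $\mathsf{BPP}=\mathsf{BQP}$.*

*Proof.* Hadamard and Toffoli gates suffice for $\mathsf{BQP}$ [23]. By amplifying, copying the answer and uncomputing, we may assume that the output of a circuit $U_{T-1}\cdots U_0$ on a basis input is within $1/100$ of a basis vector containing the answer.

Each $U_t$ is real, symmetric and orthogonal. It is therefore the unit gradient step for $\frac12u^\top(I-U_t)u$, with $s=L=R=2$ and no attacker. For $\varepsilon=1/(100(T+1))$, every $\varepsilon$-run ends within $1/100$ of the circuit output. Item 3 with $k=1$ and $\xi=1/10$ reveals the answer. ∎

## C. Extensions

### C.1 Stationary points of the robust objective

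Consider a fixed loss $\mathcal L(\delta,u)$ that is affine in $\delta$, as in the first-order attack model of [1]. It may be nonconvex in $u$. Define the robust objective and its Moreau envelope by
$$\Phi(u)=\max_{\|\delta\|_\infty\le a}\mathcal L(\delta,u),\qquad\Theta(u)=\min_z\big(\Phi(z)+A\|z-u\|^2\big).$$
If (A2) holds for all $w$, then $\Phi+\frac A2\|\cdot\|^2$ is convex. The minimizer $\hat u$ in the definition of $\Theta(u)$ is then unique, and $\nabla\Theta(u)=2A(u-\hat u)$ is a subgradient of $\Phi$ at $\hat u$. Its norm is the standard measure of near-stationarity. The descent argument below follows [24, 25].

**Corollary C.1 (No trajectory hypothesis).** *Let $\mathcal L$ be as above. Assume (A1), assume (A2) for all $w$, and assume (A3) with radius $R_0\ge1$. Suppose that $\Phi\ge0$ and $\Phi(u_{\rm in})\le\Delta$, where $\Delta\ge1$. For $0<\xi\le1$, Theorem 1 with suitable parameters produces a complete run satisfying*
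$$\frac1T\sum_{t<T}\|\nabla\Theta(u_t)\|^2\le\xi^2$$
*at cost $\mathrm{poly}(s,L,R_0,\Delta,m,1/\xi,\log d)$.*

*Proof.* Choose
$$K=\lceil12A\Delta/\xi^2\rceil,\quad R=R_0+1+8K\sqrt\Delta,\quad k=\lceil37KAR^2\rceil,\quad T=Kk .$$
Set $\eta_{u,t}=\eta=1/(Ak)$, $\eta_{\delta,t}=2a$ and $\varepsilon=\eta^2/(1+2am)$.

**Step 1. One update.** The attack is optimal in every coordinate whose gradient exceeds $\varepsilon$ in modulus. Hence
$$\mathcal L(\delta_{t+1},u_t)\ge\Phi(u_t)-2am\varepsilon\ge\Phi(u_t)-\eta .$$
For $G=\nabla_u\mathcal L(\delta_{t+1},u_t)$, the Hessian bound gives
$$\langle G,z-u_t\rangle\le\Phi(z)-\Phi(u_t)+\eta+\tfrac A2\|z-u_t\|^2 .$$
Let $t<t_*$ and $\|z\|\le3R$. Then $\|u_t-z\|\le5R$ and $\|r_t\|\le\eta^2$, and (7) gives $\|G\|\le4AR$. Expanding the square yields
$$\|u_{t+1}-z\|^2\le(1+\eta A)\|u_t-z\|^2+2\eta\big(\Phi(z)-\Phi(u_t)\big)+\nu,\tag{10}$$
where $\nu=37A^2R^2\eta^2$. Our parameters ensure that $TA\nu\le1$.

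**Step 2. Descent.** We have $\Theta(u_0)\le\Delta+A\varepsilon^2\le2\Delta$. If $t<t_*$ and $\Theta(u_t)\le3\Delta$, then $\|\hat u_t-u_t\|^2\le3\Delta/A$, so $\|\hat u_t\|\le3R$.

Apply (10) with $z=\hat u_t$, and use $\Phi(u_t)\ge\Phi(\hat u_t)+A\|\hat u_t-u_t\|^2$. This gives
$$\Theta(u_{t+1})\le\Theta(u_t)-\tfrac\eta4\|\nabla\Theta(u_t)\|^2+A\nu.\tag{11}$$
By induction, $\Theta(u_t)\le2\Delta+tA\nu\le3\Delta$ for all $t\le t_*$.

**Step 3. The radius.** Fix $j<t_*$ and iterate (10) for at most $k$ steps with $z=\hat u_j$. Since $\Phi(z)\le3\Delta$, $\Phi\ge0$ and $(1+\eta A)^k<3$,
$$\|u_t-\hat u_j\|^2\le3\Big(\frac{3\Delta}A+\frac{6\Delta}A+\frac1A\Big)\le30\Delta\qquad\big(j\le t\le\min(j+k,t_*)\big).$$
Thus $\|u_t-u_j\|\le8\sqrt\Delta$. At most $K$ such intervals cover the run, so $\|u_{t_*}\|\le R$. Theorem 1 then forces $t_*=T$.

Summing (11) bounds the required average by $12\Delta/(\eta T)=12A\Delta/K\le\xi^2$. ∎

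### C.2 Further variants

**Meaning of an early stop.** Suppose that the losses are nonnegative, that (A2) holds for all $w$, and that (A3) holds with radius $R_0$. Smoothness gives $\|\nabla_u\mathcal L_t\|^2\le2A\mathcal L_t$. Take $R=R_0+1+T(1+\sqrt{2A\Delta})$. Summing the step lengths shows that the algorithm can stop early only if some training loss $\mathcal L_t(\delta_{t+1},u_t)$ on its output run exceeds $\Delta$.

**Several attack or learner substeps.** Treat each substep as one step of (1), with the other step size set to zero. The cost is polynomial in the total number of substeps. By comparison, the degree bound for the composed surrogate in [3] is exponential in the number of substeps per iteration.

**Approximately sparse gradients.** Suppose that the true gradients differ from those of $\mathcal L_t$ by at most $\varepsilon'$, in $\ell_\infty$ for the attacker and in $\ell_2$ for the learner. By (1), the output is an $(\varepsilon+\varepsilon')$-run for the true loss.
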